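\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{One Variance Formula for CMinHash,\\ and the Independence It Requires}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CMinHash estimates the Jaccard similarity $J$ by shuffling a universe of size $D$ with a uniform permutation $\sigma$ and then taking $K$ circulant shifts of a second permutation. For sets whose union has size $f$, Kang, Hood and Wong approximate its variance with error $O(f/D^2)$ in the sparse case and $O(D^{-2})$ in the dense case. We prove one formula with error $O(J(1-J)/D^2)$ for all set sizes, assuming only that $\sigma$ is $8$-wise independent. For every $k$ we bound the effect of $k$-wise independence on the variance, and the bound is tight for $J=1/2$ and all $K$ up to order $D/f$. The least independence that guarantees beating MinHash is $4$. For the sparse formula it is $6$, and for the dense formula it is $8$. We also show that a random affine $\sigma$ can fail badly, while a random M\"obius map always beats MinHash.
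\end{abstract}

\section{Introduction}

Let $\cS_1,\cS_2$ be subsets of $\Z_D=\{0,\dots,D-1\}$. Write $U=\cS_1\cup\cS_2$, $f=|U|$ and $a=|\cS_1\cap\cS_2|$. Their Jaccard similarity is $J=a/f$, and we put $V=J(1-J)$. Broder's MinHash \cite{broder} estimates $J$ from $K$ independent uniform permutations, without bias and with variance $V/K$. Throughout, $D\ge4$, $0<a<f\le D$ and $1\le K\le D$. Two lines of work reduce the cost of storing these permutations.

{\bf Reusing permutations:} CMinHash$(\sigma,\pi)$, due to Li and Li \cite{lili}, applies an initial permutation $\sigma$ and then the shifts $\pi_{\to t}(i)=\pi(i-t)$ of an independent permutation $\pi$. Its estimator is
\[
\theta=\frac1K\sum_{t=1}^K\one\{\min\pi_{\to t}(\sigma(\cS_1))=\min\pi_{\to t}(\sigma(\cS_2))\}.
\]
For uniform $\sigma,\pi$ and $K\ge2$, its variance is less than $V/K$ for every pair of sets. This property is called \emph{uniform superiority}. Each of the two permutations takes $\Theta(D\log D)$ bits.

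{\bf Limiting independence:} One can also replace a uniform permutation by a hash function. For the bias of a single minimum, the necessary degree of independence is known from Indyk \cite{indyk} and P\u{a}tra\c{s}cu and Thorup \cite{pt}. For several minima, see \cite{chlw}.

This paper joins the two lines. We sharpen the variance theorem for CMinHash and determine how much independence it needs from $\sigma$.

\subsection{Related Work}

Li and Li \cite{lili} computed the covariance of two shifts for a fixed $\sigma$, and expressed the variance for uniform $\sigma$ as a constrained sum. Kang, Hood and Wong \cite{khw} showed that this sum is incorrect in general, reproved uniform superiority, and obtained the theorem we improve. Put
\[
B_D=2D-f-1,\qquad \lambda=\one\{D\text{ even}\}\,\frac{\max\{2K-D,0\}}{K}.
\]

\begin{theorem}[Theorem 2 in \cite{khw}]\label{old}
Let $\sigma$ and $\pi$ be independent and uniform. If $f/D\to0$, then
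\begin{equation}\label{sparse}
\Var_{\sigma,\pi}(\theta)=\frac VK\left[1-\frac f{D-1}\left\{\frac{K-1-\lambda}{2f-1}+\frac{\lambda}{2f-2}\right\}\right]+O\!\left(\frac f{D^2}\right).
\end{equation}
If $f/D$ stays above a positive constant, then
\begin{equation}\label{dense}
\Var_{\sigma,\pi}(\theta)=\frac VK\left(1-\frac{K-1}{B_D}\right)+O(D^{-2}).
\end{equation}
\end{theorem}

In experiments, Li and Li \cite{coph} found that replacing $\sigma$ by a $2$-universal hash function left the accuracy essentially unchanged. We know of no earlier variance guarantee for such a replacement. The results in \cite{indyk,pt,chlw} concern the function being minimized, which here is $\pi$, and do not address the correlation between shifts.

\subsection{Our Contributions And Paper Organization}

{\bf Contribution One:} We replace \eqref{sparse} and \eqref{dense} by {\bf one formula for all $D,f,a,K$}, with error $O(V/D^2)$. This improves the sparse error bound by a factor $f/V$. The formula needs only an $8$-wise independent $\sigma$, and uniform superiority needs only a $4$-wise independent one.

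{\bf Contribution Two:} For every $k$, we bound how far a $k$-wise independent $\sigma$ can move the variance, and we construct permutations attaining the bound. This gives the {\bf exact thresholds $4$, $6$ and $8$} for uniform superiority, \eqref{sparse} and \eqref{dense}.

{\bf Contribution Three:} We analyze {\bf explicit choices of the permutations}. The standard $2$-universal choice of $\sigma$ fails on intervals, whereas a M\"obius map gives uniform superiority. We also generate both permutations from $O(\log D\log\log D)$ bits while keeping the full formula for the mean square error (MSE).

Section~\ref{sec2} states the general results, which are proved in Appendices~\ref{appA} and~\ref{appB}. Section~\ref{sec3} treats explicit permutations and other estimators, with the longer proofs in Appendix~\ref{appC}.

\section{CMinHash Under Limited Independence}\label{sec2}

\begin{definition}
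Let $\sigma_0$ be a uniform permutation of $\Z_D$. A random permutation $\sigma$ is \emph{$k$-wise independent} if its restriction to any set of at most $k$ points has the same law as the restriction of $\sigma_0$.
\end{definition}

Except in Corollary~\ref{seed}, $\pi$ is uniform and independent of $\sigma$. Let $g=1-J$ on $\cS_1\cap\cS_2$, $g=-J$ on the rest of $U$, and $g=0$ outside $U$. Then
\begin{equation}\label{gsum}
\sum_xg(x)=0,\qquad\sum_xg(x)^2=fV.
\end{equation}
If $\xi_t$ is the element $x\in U$ that minimizes $\pi(\sigma(x)-t)$, then $\theta-J=K^{-1}\sum_tg(\xi_t)$.

For $1\le\Delta<D$, call $i\in\Z_D$ \emph{active} if both $i$ and $i+\Delta$ lie in $\sigma(U)$. Let $X_\Delta\le f$ be the number of active indices, and put
\[
G_i=g(\sigma^{-1}(i)),\qquad A_\Delta=\sum_{i\in\Z_D}G_iG_{i+\Delta}.
\]
The next lemma is a centered form of the covariance formula of \cite{lili}. Its proof uses the draw-order viewpoint of \cite{khw}.

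\begin{lemma}\label{basic}
For any law of $\sigma$, we have $\E\theta=J$ and
\begin{equation}\label{var}
\Var_{\sigma,\pi}(\theta)=\frac VK+\frac2{K^2}\sum_{\Delta=1}^{K-1}(K-\Delta)\Gamma_\Delta,\qquad \Gamma_\Delta=\E_\sigma\frac{A_\Delta}{2f-X_\Delta}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\sigma$. Each $\xi_t$ is uniform on $U$, so $g(\xi_t)$ has mean $0$ and variance $V$. The union of $\sigma(U)-t$ and $\sigma(U)-t-\Delta$ has $2f-X_\Delta$ elements. Its first element $z$ under $\pi$ is uniform. If $z$ lies in both sets, then $g(\xi_t)g(\xi_{t+\Delta})=G_{z+t}G_{z+t+\Delta}$. If $z$ lies in only one, then one factor is determined and the order on the other set is still uniform, so the product has conditional mean $0$. Hence $\E_\pi[g(\xi_t)g(\xi_{t+\Delta})]=A_\Delta/(2f-X_\Delta)$. Summing over pairs of shifts gives \eqref{var}.
\end{proof}

Pairwise independence determines $\E A_\Delta$, which is negative. The difficulty is the denominator in $\Gamma_\Delta$. It gives extra weight to outcomes in which $\sigma(U)$ has a large overlap with its own shift. The size of this effect is measured by
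\[
\varepsilon_m=\left(\frac fD\right)^m\min\left\{1,\frac D{f^2}\right\}^{\lfloor m/2\rfloor},\qquad m\ge1.
\]
In particular,
\[
\varepsilon_1=\frac fD,\quad \varepsilon_2=\min\left\{\frac{f^2}{D^2},\frac1D\right\},\quad \varepsilon_3=\min\left\{\frac{f^3}{D^3},\frac f{D^2}\right\},\quad \varepsilon_4=\min\left\{\frac{f^4}{D^4},\frac1{D^2}\right\}.
\]

\begin{theorem}\label{main}
The following hold for all $D\ge4$, $0<a<f\le D$ and $1\le K\le D$.
\begin{enumerate}
\item[(a)] If $\sigma$ is $8$-wise independent, then, with an absolute implied constant,
\begin{equation}\label{new}
\Var_{\sigma,\pi}(\theta)=\frac VK\left[1-\frac{2f}{B_D}\left\{\frac{K-1-\lambda}{2f-1}+\frac\lambda{2f-2}\right\}\right]+O\!\left(\frac V{D^2}\right).
\end{equation}
\item[(b)] If $\sigma$ is $4$-wise independent, then
\[
\Var_{\sigma,\pi}(\theta)\le\frac VK\left(1-\frac{3(K-1)-\lambda}{4B_D}\right).
\]
Since $\lambda\le1$, this is less than $V/K$ whenever $K\ge2$.
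\item[(c)] If $\sigma$ is $2m$-wise independent, then
\[
|\Var_{\sigma,\pi}(\theta)-\Var_{\sigma_0,\pi}(\theta)|\le C_mV\varepsilon_m,
\]
where $C_m$ depends only on $m$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{appA}. Part (a) contains both halves of Theorem~\ref{old}. The main terms of \eqref{new} and \eqref{dense} differ by $O(V/(fD))$. For $K\ge2$, the main terms of \eqref{new} and \eqref{sparse} differ by $\Theta(Vf/D^2)$, because
\[
\frac{2f}{B_D}-\frac f{D-1}=\frac{f(f-1)}{B_D(D-1)}.
\]
So for large $f$ the error of \eqref{sparse} really has order $Vf/D^2$, and \eqref{new} is more accurate even when $\sigma$ is uniform.

Part (c) cannot be improved, even with one more degree of independence.

\begin{theorem}\label{lower}
For each $m\ge1$ there are $c_m,\delta_m>0$ with the following property. Suppose that $J=1/2$, $K\ge2$ and $Kf/D+f^{-1/2}\le\delta_m$. Then there are $(2m+1)$-wise independent permutations $\sigma^+,\sigma^-$ with
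\[
\Var_{\sigma^+,\pi}(\theta)-\Var_{\sigma^-,\pi}(\theta)\ge c_m\varepsilon_m.
\]
For $m=1$, moreover, $\Var_{\sigma^+,\pi}(\theta)\ge V/K+c_1f/D$.
\end{theorem}

The proof is in Appendix~\ref{appB}.

\begin{corollary}\label{thresholds}
Consider the least $k$ for which a statement holds for every $k$-wise independent $\sigma$. This value is $4$ for uniform superiority, $6$ for \eqref{sparse}, and $8$ for each of \eqref{dense} and \eqref{new}.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{main}, as $\varepsilon_3\le f/D^2$. For necessity, apply Theorem~\ref{lower} with any fixed $K\ge2$. The case $m=1$ violates uniform superiority. For $m=2$, let $f\to\infty$ and $f/D\to0$. Then $\varepsilon_2/(f/D^2)=\min\{f,D/f\}\to\infty$, so $\sigma^+$ and $\sigma^-$ cannot both satisfy \eqref{sparse}. For $m=3$, let $D\to\infty$ with $f/D$ tending to a small positive constant. Then $\varepsilon_3$ has order $1/D$, which rules out \eqref{dense} and \eqref{new}.
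\end{proof}

The case $m=4$, $f\ge\sqrt D$ also shows that no formula valid for all $8$-wise independent $\sigma$ has error $o(V/D^2)$.

\section{Applying the Analysis to Explicit Permutations and Other Estimators}\label{sec3}

\subsection{Affine maps and M\"obius maps}

Let $D$ be prime. Choose $\alpha\in\F_D\setminus\{0\}$ and $\beta\in\F_D$ independently and uniformly. The usual $2$-universal permutation is $x\mapsto\alpha x+\beta$. The good behavior observed in \cite{coph} does not extend to all inputs.

\begin{proposition}\label{affine}
Let $\sigma(x)=\alpha x+\beta$ and let $f\le D/2$ be even. For $\cS_1=\{0,\dots,f-1\}$ and $\cS_2=\{0,\dots,f/2-1\}$,
\[
\Var_{\sigma,\pi}(\theta)=\frac1{4K}+\frac{K-1}K\cdot\frac{cf+O(1)}{D-1},\qquad c=3\ln3-4\ln2-\tfrac12>0.023 .
\]
\end{proposition}

\begin{proof}
We have $\sigma(y)-\sigma(x)=\Delta$ exactly when $y-x=d$, where $d=\Delta/\alpha$ is a uniform nonzero residue. Represent it with $|d|<D/2$. Then $X_\Delta=\max\{f-|d|,0\}$. Also, $4A_\Delta$ equals $f-3|d|$ for $|d|\le f/2$, equals $|d|-f$ for $f/2\le|d|\le f$, and is zero otherwise. Comparing the sum over $d$ with an integral,
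\[
(D-1)\Gamma_\Delta=\frac f2\left(\int_0^{1/2}\frac{1-3u}{1+u}\,du-\int_{1/2}^1\frac{1-u}{1+u}\,du\right)+O(1)=cf+O(1).
\]
Now apply \eqref{var}.
\end{proof}

On dense intervals, the variance therefore stays bounded away from zero however many hashes are taken. One modular inversion repairs this. Choose $\gamma\in\F_D\cup\{\infty\}$ uniformly and independently of $\alpha,\beta$, and set
\begin{equation}\label{mob}
\sigma(x)=\alpha\,\iota_\gamma(x)+\beta,\qquad \iota_\infty(x)=x,\qquad \iota_\gamma(x)=(x-\gamma)^{D-2}\quad(\gamma\in\F_D).
\end{equation}
This is a random M\"obius map, with its pole sent to the one unused value. It is stored in $O(\log D)$ bits.

\begin{theorem}\label{mobius}
Let $D>4096$ be prime and let $\sigma$ be given by \eqref{mob}. For every pair of sets and every $K\le D$,
\[
\Var_{\sigma,\pi}(\theta)\le\frac VK\left(1-\frac{K-1}{8B_D}\right).
\]
\end{theorem}

The family \eqref{mob} is too small to be $4$-wise independent, so this needs its own argument. It is given in Appendix~\ref{appC1}.

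\subsection{Short seeds for both permutations}

Combining Theorem~\ref{main} with known generators removes the need to store either permutation as a table.

\begin{corollary}\label{seed}
Let $D\ge8$ be a power of two. There is an explicit way to generate $(\sigma,\pi)$ from $O(\log D\log\log D)$ random bits such that, for every pair of sets and every $K\le D$, the bias of $\theta$ is at most $D^{-5}$ and its MSE is given by the right side of \eqref{new}. For $K\ge2$, the MSE is less than $V/K$.
\end{corollary}

The proof is in Appendix~\ref{appC2}.

\subsection{Other functions of the minimum}

The proofs of Lemma~\ref{basic} and Theorems~\ref{main} and~\ref{mobius} use only that $g$ is supported on $U$ and satisfies \eqref{gsum}. They therefore apply to $K^{-1}\sum_tF(\xi_t)$ for any set $U$ and any nonconstant $F:U\to\mathbb R$. In that case $f=|U|$, and $V$ is the variance of $F$ at a uniform point of $U$.

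For example, $U=\cS_2$ and $F=\one_{\cS_1}$ give the indicator version of the Minner estimator. So Corollary 1 of \cite{khw} improves in the same way as Theorem~\ref{old}. Taking $U$ to be the union of several sets, and $F$ the indicator of their intersection, covers multiway resemblance.

\section{Discussion and Conclusion}

The variance reduction of CMinHash depends only on the law of $\sigma$ at a few points. Four-wise independence fixes the sign of the covariance between shifts, and eight-wise independence fixes its value to within $O(V/D^2)$. Below these thresholds the structure of the family matters. Affine and M\"obius maps are both pairwise independent, but only the second is safe on all inputs.

{\bf Limitations:} Theorem~\ref{lower} assumes $J=1/2$, $f$ large, and $K$ at most a small multiple of $D/f$. This is enough for Corollary~\ref{thresholds}, but it leaves open whether Theorem~\ref{main}(c) is tight for all larger $K$. For M\"obius maps we prove an inequality and not the formula \eqref{new}. We do not treat the count version of the Minner estimator.

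\appendix

\section{Appendix: The Variance Under Limited Independence}\label{appA}

Fix $\Delta$ and omit it from subscripts. Let $r=2$ if $2\Delta=D$, and $r=1$ otherwise. Put
\[
p=\frac fD,\quad \nu=\frac{f^2}D,\quad \mu=\frac{f(f-1)}{D-1},\quad Y=X-\mu,\quad W=\sum_i|G_iG_{i+\Delta}|.
\]
Then $\mu\le\nu\le f$ and $2f-\mu=fB_D/(D-1)$. In \eqref{var}, the weights $2(K-\Delta)/K$ sum to $K-1$, and the term with $r=2$ has weight $\lambda$. So it is enough to estimate each $\Gamma$.

If $\sigma$ is $2m$-wise independent, so is $\sigma^{-1}$. Any function of the values of $\sigma^{-1}$ at $2m$ or fewer fixed positions then has the same mean as under $\sigma_0$. The same follows for any polynomial of degree at most $m$ in $A,W,X$. We call this fact \emph{transfer}.

A list $I=(i_1,\dots,i_j)$ of distinct indices spans a graph with edges $\{i_l,i_l+\Delta\}$. If this graph has $v$ vertices and $c$ components, then $c\le j\le v$ and $2c\le v$. For given $v$ and $c$ there are $O_v(D^c)$ such lists, since each component is a progression with step $\Delta$. Under $\sigma_0$, all indices of $I$ are active with probability at most $p^v$.

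\subsection{Moments for a Uniform Permutation}

\begin{lemma}\label{mom}
Under $\sigma_0$ the following hold.
\begin{enumerate}
\item[(i)] $\E X=\mu$, \ $\E X^2=\mu\Big(r+\dfrac{(f-r)(f-r-1)}{D-r-1}\Big)$, \ and \ $\E Y^2=\dfrac{r\mu(D-f)(D-f-1)}{(D-1)(D-r-1)}$.
\item[(ii)] $\E[A\mid X]=-VX/(f-1)$, \ $\E[W\mid X]\le VX$, \ and \ $\E[A^2\mid X]=O(V^2X)$.
\item[(iii)] $(\E A^2\cdot\E Y^2)^{1/2}\le rVf^2/(D-1)$.
\item[(iv)] If $\nu\ge1$ and $q\ge0$ is an integer, then $\E|Y|^q=O_q(\nu^{q/2})$ and $\E[X|Y|^q]=O_q(\nu^{1+q/2})$.
\item[(v)] $\min_z\E[X(X-z)^2]=O(\nu^2)$.
\end{enumerate}
\end{lemma}

Part (i) and the first identity in (ii) are from \cite{khw}.

\begin{proof}
(i) Compare the pair $\{i,i+\Delta\}$ with the pairs of the other indices. For $r=1$, two of them share one position with it and $D-3$ share none. For $r=2$, one coincides with it and $D-2$ share none. Summing the probabilities that the positions involved lie in $\sigma_0(U)$ gives $\E X$ and $\E X^2$, and hence $\E Y^2$.

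(ii) Let $s_j=\sum_xg(x)^j$, so that $s_1=0$, $s_2=fV$ and $s_2^2/D\le s_4\le s_2^2$. Sums over distinct arguments, whether in $U$ or in $\Z_D$, satisfy
\begin{equation}\label{power}
\begin{aligned}
\sum g(x)g(y)&=-s_2,&\sum g(x)^2g(y)^2&=s_2^2-s_4,\\
\sum g(x)^2g(y)g(z)&=2s_4-s_2^2,&\quad\sum g(x)g(y)g(z)g(w)&=3s_2^2-6s_4.
\end{aligned}
\end{equation}
Given $\sigma_0(U)$, the elements of $U$ are arranged uniformly on it. For an active $i$, the product $G_iG_{i+\Delta}$ thus has mean $-V/(f-1)$. Its absolute value is at most $(G_i^2+G_{i+\Delta}^2)/2$, which has mean $V$. In the expansion of $A^2$ over active indices, at most $3X$ terms come from intersecting pairs, and each has mean $O(V^2)$ by \eqref{power}. At most $fX$ terms come from disjoint pairs, and each has mean $O(V^2/f^2)$.

(iii) Combine the counts in (i) with \eqref{power}, now without conditioning, and use $Ds_4\ge s_2^2$. For $r=1$,
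\[
\E A^2=\frac{(D-1)s_2^2-Ds_4}{(D-1)(D-2)}\le\frac{s_2^2}{D-1},\qquad \E Y^2\le\mu.
\]
For $r=2$, using $f\ge2$ in the second bound,
\[
\E A^2=\frac{(2D-3)s_2^2-2Ds_4}{(D-1)(D-3)}\le\frac{(2D-5)s_2^2}{(D-1)(D-3)},\qquad\E Y^2\le\frac{2\mu(D-2)}{D-1}.
\]
The claim follows from $\mu\le f^2/(D-1)$ and $(2D-5)(D-2)\le2(D-1)(D-3)$, which holds for $D\ge4$.

(iv) Properly color each cycle of $i\mapsto i+\Delta$ with at most three colors. This writes $X$ as a sum of three counts, each over disjoint pairs of positions. The membership indicators of a uniform $f$-subset are negatively associated, and so are their products over disjoint pairs \cite{jp}. The moment generating function of each count $Q$ is therefore at most the one for independent summands. For $|t|\le1$,
\[
\E e^{t(Q-\E Q)}\le\exp\{(e^t-1-t)\E Q\}\le e^{\nu t^2}.
\]
Taking $t=\pm\nu^{-1/2}$ gives the first bound. The second follows from $X\le\nu+|Y|$.

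(v) For $\nu\ge1$, take $z=\mu$ and use (iv). For $\nu<1$, take $z=r$. The quantity $X(X-r)^2$ counts triples of active indices in which the second and third each give a different unordered pair from the first. Such a triple spans a graph with $3\le v\le6$, so $v-c\ge\max\{2,c\}$. Each of the finitely many values of $(v,c)$ contributes $O(D^cp^v)$ to the mean, and
\[
D^cp^v=f^cp^{v-c}\le\nu^{v-c}\le\nu^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{main}(b)}

For any pairwise independent $\sigma$, we have $\E A=-Vf/(D-1)$ by Lemma~\ref{mom} and transfer. Hence
\begin{equation}\label{split}
\frac{fB_D}{D-1}\,\Gamma=(2f-\mu)\Gamma=-\frac{Vf}{D-1}+\E\frac{AY}{2f-X}.
\end{equation}
The factor $1/(2f-X)$ lies within $1/(4f)$ of $3/(4f)$. So for every real $u$,
\begin{equation}\label{pointwise}
\frac u{2f-X}\le\frac{3u+|u|}{4f}.
\end{equation}
Under $4$-wise independence, the means of $AY$, $A^2$ and $Y^2$ transfer. Lemma~\ref{mom}(ii) gives $\E[AY]=-V\E Y^2/(f-1)\le0$. Lemma~\ref{mom}(iii) and Cauchy--Schwarz give $\E|AY|\le rVf^2/(D-1)$. Therefore
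\[
\Gamma\le-\Big(1-\frac r4\Big)\frac V{B_D},
\]
and \eqref{var} gives the result. \qed

\subsection{Proof of Theorem~\ref{main}(c)}

We write $\Gamma$ as a quantity that is the same for all $2m$-wise independent permutations, plus an error $O_m(V\varepsilon_m)$. Since $\sigma_0$ is one of these permutations, this suffices.

{\bf Case One: $\nu\le1$.} For a list $I=(i_1,\dots,i_j)$ of distinct active indices, put
\[
w_I=G_{i_1}G_{i_1+\Delta}\prod_{l=1}^{j-1}\frac1{2f-l}.
\]
Put $w_I=0$ if some index of $I$ is not active. A list of $j$ active indices can be extended by another active index in $X-j$ ways. For such a list,
\begin{equation}\label{extend}
\frac{w_I}{2f-X}=\frac{w_I}{2f-j}+\sum_{i\notin I}\frac{w_{(I,i)}}{2f-X}.
\end{equation}
Start from $A/(2f-X)=\sum_iw_{(i)}/(2f-X)$. Apply \eqref{extend} repeatedly to every list that spans at most $2m-2$ vertices. The process stops because $j\le v$.

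Each term $w_I/(2f-j)$ produced depends on at most $2m-2$ positions, so its mean transfers. The remaining lists have $v\in\{2m-1,2m\}$, and hence $v-c\ge m$. For each of them,
\[
\frac{|w_I|}{2f-X}\le f^{-c}\,|G_{i_1}G_{i_1+\Delta}|\;\one\{\text{all indices of $I$ are active}\}.
\]
The mean of the right side transfers. As in Lemma~\ref{mom}(ii), it is at most $Vf^{-c}p^v$. Summing over the $O_m(D^c)$ lists for each $(v,c)$ gives a total of $O_m(Vp^m)=O_m(V\varepsilon_m)$.

{\bf Case Two: $\nu>1$.} We have the identity
\[
\frac A{2f-X}=\sum_{j=0}^{m-2}\frac{AY^j}{(2f-\mu)^{j+1}}+\frac{AY^{m-1}}{(2f-\mu)^{m-1}(2f-X)}.
\]
The mean of the sum transfers. The last term has absolute value at most $f^{-m}|A||Y|^{m-1}$. If $m$ is odd, then transfer and Lemma~\ref{mom}(ii),(iv) give
\[
\E[|A||Y|^{m-1}]\le\E[WY^{m-1}]=O_m(V\nu^{(m+1)/2}).
\]
If $m$ is even, they give
\[
\E[|A||Y|^{m-1}]\le\big(\E[A^2Y^{m-2}]\;\E Y^m\big)^{1/2}=O_m(V\nu^{m/2}).
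\]
In both cases the error is $O_m(V\nu^{\lceil m/2\rceil}f^{-m})=O_m(V\varepsilon_m)$. \qed

\subsection{Proof of Theorem~\ref{main}(a)}

By part (c) with $m=4$, we may assume $\sigma=\sigma_0$. Lemma~\ref{mom}(ii) gives the identity of \cite{khw},
\[
\Gamma=-\frac V{f-1}\,\E\frac X{2f-X}.
\]
We expand around the size-biased mean $z=\E X^2/\mu\le f$. This value satisfies $\E[X(X-z)]=0$ and attains the minimum in Lemma~\ref{mom}(v). Multiply
\[
\frac1{2f-X}=\frac1{2f-z}+\frac{X-z}{(2f-z)^2}+\frac{(X-z)^2}{(2f-z)^2(2f-X)}
\]
by $X$ and take expectations. Since $\nu^2/f^4=D^{-2}$, we obtain
\[
\Gamma=-\frac{Vf}{(D-1)(2f-z)}+O(V/D^2).
\]
By Lemma~\ref{mom}(i), $z=r+f^2/D+O(f/D)$. Hence
\[
2f-z=(2f-r)\Big(1-\frac{f-1}{2(D-1)}\Big)+O(f/D)=\frac{(2f-r)B_D}{2(D-1)}+O(f/D).
\]
Both $2f-z$ and the last fraction are at least $f/2$, so their reciprocals differ by $O(1/(fD))$. It follows that
\[
\Gamma=-\frac{2fV}{(2f-r)B_D}+O(V/D^2).
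\]
Substituting in \eqref{var} proves \eqref{new}. \qed

\section{Appendix: Proof of the Lower Bound}\label{appB}

The plan is to add a rare event on which $\sigma(U)$ has many pairs at one distance, and to compensate elsewhere so that the low moments do not change. Compensating for a rare event is the strategy of \cite{pt}. The use of the classical moment problem to study $k$-wise independence appears in \cite{bgp}.

Fix $m$. In this appendix the constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $m$. Put $\kappa=Kf/D$ and $\delta=\kappa+f^{-1/2}$, and assume that $\delta$ is small enough in terms of $m$. Two signed measures \emph{match} if they give the same integral to every polynomial of degree at most $m$. We write $e_q$ for the unit mass at $q$. Inequalities between measures are pointwise.

\subsection{An Interpolation Lemma}

For $y>0$, let $s=\lceil\sqrt y\,\rceil$ and
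\[
I_y=\{\lfloor y\rfloor,\dots,\lfloor y\rfloor+(m+1)s-1\}.
\]
Let $u_y$ be the uniform law on $I_y$, and let $\Poi_y$ be the Poisson law with mean $y$. Note that $\max\{1,y\}\le\max I_y\lesssim1+y$.

\begin{lemma}\label{interp}
\begin{enumerate}
\item[(i)] There is $w_y\le1/2$ with $w_y\asymp\min\{1,y^m\}$ and $\Poi_y\ge w_yu_y$.
\item[(ii)] For each $q\ge0$, some signed measure $\zeta_q$ on $I_y$ matches $e_q$ and satisfies $|\zeta_q|\lesssim(1+|q-y|/s)^mu_y$.
\item[(iii)] For each $q>\max I_y$, some signed measure $\zeta_q'$ on $I_y\cup\{0\}$ matches $e_q$ and has positive part $\lesssim q^m\max\{1,y\}^{-\lceil m/2\rceil}u_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $y<1$, we have $I_y=\{0,\dots,m\}$, and each point has mass at least $y^m/(e\,m!)$. For $y\ge1$ and $j\in I_y$, Stirling's formula gives $\Poi_y(j)\ge e^{-(j-y)^2/y}/(e\sqrt j)\gtrsim1/s$.

(ii) Split $I_y$ into $s$ progressions with $m+1$ terms and step $s$. On each progression, the Lagrange weights for evaluation at $q$ form a measure matching $e_q$. These weights are $O((1+|q-y|/s)^m)$. Average over the progressions.

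(iii) If $y<1$ or $m$ is even, use (ii) and $1+|q-y|/s\le2q/s$. Otherwise, interpolate at $0$ and at $m$ terms $x_1,\dots,x_m$ of each progression. The weight at $0$ is $\prod_i(q-x_i)/(-x_i)$, which is negative because $m$ is odd. Each other weight has absolute value at most $(q/\lfloor y\rfloor)(q/s)^{m-1}$. Average as before.
\end{proof}

\subsection{From Matching Moments to Independent Permutations}

We construct the law of the set $S=\sigma(\cS_1\cap\cS_2)$, and take $\sigma$ to be uniform given $S$. By inclusion--exclusion, $\sigma$ is $k$-wise independent provided that $\Pp(E\subseteq S)$ is the same as for a uniform $a$-subset whenever $|E|\le k$.

Let $\ell=K-1$ and $L=2\ell+1$. Cut $\Z_D$ into blocks of $L$ consecutive positions and a remainder of fewer than $L$ positions. Start with a uniform $S$. \emph{Freeze} the remainder and every block that contains three or more points of $S$. Let $\cF$ record the frozen positions and the points of $S$ among them. Suppose that $n$ blocks are left free and that they contain $b\le a$ points of $S$. Since $\kappa$ is small, $n\asymp n-b\asymp D/K$.

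Identify each block with $\Z_L$. A pair of positions in a block has \emph{color} $i\in\{1,\dots,\ell\}$ if its difference is $\pm i$ modulo $L$. A block has $L$ pairs of each color. Let $N_i$ be the number of free blocks that meet $S$ in a pair of color $i$. Put $N=(N_1,\dots,N_\ell)$ and $T=\sum_iN_i$. Given $\cF$, the possible values of $N$ are the nonnegative integer vectors with $T\le b/2$.

\begin{lemma}\label{design}
Keep the law of $\cF$ and the conditional law of $S$ given $(\cF,N)$. Replace each conditional law of $N$ given $\cF$ by a matching law on the possible values. Then the resulting $\sigma$ is $(2m+1)$-wise independent.
\end{lemma}

\begin{proof}
It suffices to show that $\Pp(E\subseteq S\mid\cF,N)$ is a polynomial in $N$ of degree at most $|E|/2$. Frozen positions contribute a constant factor, so suppose that $E$ consists of nonempty pieces $E_1,\dots,E_v$ in distinct free blocks.

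Given $(\cF,N)$, the free part of $S$ is obtained from a fixed list of $n$ block patterns by rotating each one uniformly and then permuting them uniformly. Let $\phi_j(h)$ be the probability that a random rotation of pattern $h$ contains $E_j$. Then
\[
\Pp(E\subseteq S\mid\cF,N)=\frac{(n-v)!}{n!}\sum_{h_1,\dots,h_v\text{ distinct}}\ \prod_{j=1}^v\phi_j(h_j).
\]
By inclusion--exclusion over partitions of $\{1,\dots,v\}$, this is a fixed linear combination of products $\prod_P\big(\sum_h\prod_{j\in P}\phi_j(h)\big)$, where $P$ runs over the parts of a partition.

Each factor is an affine function of $N$, because there are $N_i$ patterns of color $i$ and $b-2T$ patterns with one point. If $P=\{j\}$ and $|E_j|=1$, the factor is the constant $b/L$. Every other factor accounts for at least two points of $E$.
\end{proof}

Call a pair of positions \emph{close} if its cyclic distance in $\Z_D$ is less than $K$. A uniform $S$ has $O(\kappa f)$ frozen points and $O(\kappa f)$ close pairs in expectation. By Markov's inequality, with probability at least $1/2$ we have
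\begin{equation}\label{good}
b\ge a/2=f/4,\quad\text{and the frozen points of $S$ form $O(\kappa f)$ close pairs.}
\end{equation}
We change the law of $N$ only for those $\cF$ that satisfy \eqref{good}. Fix one of them.

\subsection{Constructing the Two Laws}

{\bf Step One: make the law of $N$ dominate a product law.} Let $\omega$ be the law of $T$ given $\cF$. The number of configurations with $T=t$ is
\[
\frac{n!\,(L\ell)^tL^{b-2t}}{t!\,(b-2t)!\,(n-b+t)!}.
\]
Therefore
\[
\frac{\omega(t+1)}{\omega(t)}=\frac{\psi(t)}{t+1},\qquad\psi(t)=\frac\ell L\cdot\frac{(b-2t)(b-2t-1)}{n-b+t+1}.
\]
The function $\psi$ decreases on $[0,(b-1)/2]$. On $[0,b/4]$ it satisfies $\psi\asymp\kappa f$ and $|(\ln\psi)'|\lesssim1/f$. It therefore has a fixed point $\Lambda\asymp\kappa f$ in this interval.

The ratio $\omega(t)/\Poi_\Lambda(t)$ is multiplied by $\psi(t)/\Lambda$ when $t$ increases by one. It is thus largest at $\lceil\Lambda\rceil$, where it must be at least $1$. On $[0,b/4]$ we have $|\ln(\psi(t)/\Lambda)|\lesssim|t-\Lambda|/f$. All points of $I_\Lambda$ lie within $\sqrt f$ of $\Lambda$, so $\omega\gtrsim\Poi_\Lambda$ on $I_\Lambda$.

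Apply Lemma~\ref{interp} with $y=\Lambda$. We have
\[
\sum_{t\notin I_\Lambda}\Poi_\Lambda(t)\,(1+|t-\Lambda|/s)^m\lesssim w_\Lambda.
\]
For $\Lambda\ge1$ this is the usual bound on Poisson central moments. For $\Lambda<1$ it holds because the sum starts at $t=m+1$. Consequently $\sum_{t\notin I_\Lambda}\Poi_\Lambda(t)|\zeta_t|\lesssim w_\Lambda u_\Lambda\lesssim\omega$. For a small constant $\eta>0$, the measure
\[
\omega'=\omega+\eta\sum_{t\notin I_\Lambda,\ t\le b/2}\Poi_\Lambda(t)\,(e_t-\zeta_t)
\]
is then a probability law. It matches $\omega$, and $\omega'(t)\ge\eta\Poi_\Lambda(t)$ for all $t\le b/2$.

Given $T$, the vector $N$ is multinomial with equal probabilities. Its conditional moments of degree at most $m$ are polynomials in $T$ of degree at most $m$. Drawing $T$ from $\omega'$ therefore gives a matching law for $N$. On $\{T\le b/2\}$ this law dominates $\eta\Poi_y^{\otimes\ell}$, where from now on
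\[
y=\Lambda/\ell\asymp f^2/D.
\]

{\bf Step Two: split the product law into boxes.} By Lemma~\ref{interp}(i), we can sample from $\Poi_y^{\otimes\ell}$ as follows. Put each color in a set $\cA$ independently with probability $w_y$. Draw the coordinates outside $\cA$ from $(\Poi_y-w_yu_y)/(1-w_y)$, and those in $\cA$ from $u_y$.

A \emph{box} is the conditional law of $N$ given $\cA$ and the coordinates outside $\cA$. The largest value of $T$ in a box is
\[
H=\sum_{i\notin\cA}N_i+|\cA|\max I_y.
\]
Since $w_y\max I_y\lesssim y$, we have $\E[H\mid i\in\cA]\lesssim1+\ell y\lesssim\delta f$ for every color $i$. Call a box \emph{small} if $H\le C\delta f$. By Markov's inequality, we can choose the constant $C$ so that
\begin{equation}\label{boxmass}
\Pp(i\in\cA\text{ and the box is small})\ge w_y/2\qquad\text{for every }i.
\end{equation}
A small box has $H\le f/16$, so it lies in $\{T\le b/2\}$. The law from Step One is thus $\eta$ times the part of this mixture formed by the small boxes, plus a nonnegative measure. We leave the latter alone and replace each small box by a matching law.

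{\bf Step Three: insert large values.} Let $d=\lfloor f/(16m(m+2))\rfloor$, which exceeds $\max I_y$. Let $\tau^+$ and $\tau^-$ be the positive and negative parts of
\[
2^{-m}\sum_{j=0}^{m+1}(-1)^{m+1-j}\binom{m+1}j\,e_{(j+1)d}.
\]
They are probability laws, and they match because an $(m+1)$st difference kills polynomials of degree at most $m$.

Let $\zeta'$ be the average of $\zeta_q'$ over $q\sim\tau^+$. Put $\beta=\eta'\max\{1,y\}^{\lceil m/2\rceil}f^{-m}$, where $0<\eta'\le1/2$ is a small constant. By Lemma~\ref{interp}(iii),
\[
\rho=\frac{u_y-\beta\zeta'}{1-\beta}
\]
is a probability law on $I_y\cup\{0\}$, and $\beta\tau^++(1-\beta)\rho$ matches $u_y$. Also
\begin{equation}\label{mass}
w_y\beta\asymp\varepsilon_m.
\end{equation}
Since $\beta\le(\max I_y)/f$, a small box has $|\cA|\beta\le H/f\le1/2$.

In a small box, choose a random set $\cB\subseteq\cA$ with $|\cB|\le m$ according to
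\[
\Pp(\cB=E)=\beta^{|E|}\sum_{j=0}^{m-|E|}\binom{|\cA|-|E|}j(-\beta)^j\ \ge\ \tfrac12\beta^{|E|}.
\]
The inequality holds because the terms alternate in sign and decrease in size. M\"obius inversion on subsets gives $\Pp(\cB\supseteq E)=\beta^{|E|}$ for $|E|\le m$. So the probabilities sum to $1$, and the events $\{i\in\cB\}$ are $m$-wise independent with probability $\beta$.

For the {\bf plus law}, draw the coordinates in $\cB$ from $\tau^+$ and those in $\cA\setminus\cB$ from $\rho$, independently given $\cB$. Any $m$ coordinates in $\cA$ are independent and each matches $u_y$, so this law matches the box.

The {\bf minus law} is the same, except that $N_i$ is drawn from $\tau^-$ when $\cB=\{i\}$ and $i\le K/2$. Given $\cB$, the two laws match each other.

Under both laws $T\le H+m(m+2)d\le f/8\le b/2$. Lemma~\ref{design} now gives $(2m+1)$-wise independent permutations $\sigma^+$ and $\sigma^-$.

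\subsection{Comparing the Variances}

Let $\Psi(\sigma)$ be the right side of \eqref{var} for a fixed permutation $\sigma$, so that the variance is $\E\Psi(\sigma)$. The two constructions differ only on the disjoint events $\{\cB=\{i\}\}$ for $i\le K/2$. By \eqref{good}, \eqref{boxmass} and \eqref{mass}, each of these events has overall probability $\gtrsim\varepsilon_m$.

On the event for color $i$, condition on $\cF$ and $N$, and write $q=N_i$. The other coordinates of $N$ sum to $O(\delta f)$. Let $R$ be the number of close pairs in $\sigma(U)$ other than the $q$ pairs counted by $N_i$. These pairs are of four kinds.
\begin{itemize}
\item Pairs of frozen points of $S$. There are $O(\kappa f)$ of them by \eqref{good}.
\item Pairs of $S$ within one free block. There are $O(\delta f)$ of them.
\item Other pairs of $S$. A free position lies in $S$ with probability $b/(nL)\lesssim f/D$. Two positions in different free blocks both lie in $S$ with probability at most $b^2/(n(n-1)L^2)\lesssim f^2/D^2$. The expected number is therefore $O(\kappa f)$.
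\item Pairs that involve $\sigma(U)\setminus S$. Given $S$, this set is uniform among the subsets of its size in $\Z_D\setminus S$. The expected number is again $O(\kappa f)$.
\end{itemize}
Thus $\E[R\mid\cF,N]\lesssim\delta f$.

Each of the $q$ pairs of color $i$ independently has distance $i$ with probability $\alpha=1-i/L\ge1/2$. Otherwise it has distance $L-i\ge K$. Let $Q\sim\mathrm{Bin}(q,\alpha)$ count the pairs with distance $i$. For $\Delta<K$,
\[
X_\Delta=Q\one\{\Delta=i\}+R_\Delta,\qquad A_\Delta=\tfrac14Q\one\{\Delta=i\}+O(R_\Delta),\qquad\sum_\Delta R_\Delta=R.
\]
The function $A/(2f-X)$ is $O(1/f)$-Lipschitz for $|A|\le f$ and $0\le X\le f$. Also $\E|Q-\alpha q|\le\sqrt f$. With $\varphi(x)=x/(2-x)$, we get
\[
\E[\Psi\mid\cF,N]=\frac1{4K}+\frac{K-i}{2K^2}\,\varphi\Big(\frac{\alpha q}f\Big)+O\Big(\frac\delta K\Big).
\]
On $[0,1]$ we have $\varphi^{(m+1)}\ge2^{-m-1}$. The mean value theorem for finite differences gives
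\[
\sum_q\varphi(\alpha q/f)\,\big(\tau^+(q)-\tau^-(q)\big)\ge2^{-2m-1}(\alpha d/f)^{m+1}\gtrsim1.
\]
For small $\delta$, the conditional mean of $\Psi$ on this event is therefore larger under the plus law by $\gtrsim1/K$. Summing over the $\lfloor K/2\rfloor$ events gives
\begin{equation}\label{gap}
\Var_{\sigma^+,\pi}(\theta)-\Var_{\sigma^-,\pi}(\theta)\gtrsim\varepsilon_m.
\end{equation}

Finally, let $m=1$, and consider $\sigma^-$ and any $\Delta$. Let $Z$ count the active indices $j$ for which exactly one of $j,j+\Delta$ lies in $S$. Then $A=(X-2Z)/4$, so $AX\ge-Z^2/4$. It follows that
\[
\frac A{2f-X}=\frac A{2f}+\frac{AX}{2f(2f-X)}\ge\frac A{2f}-\frac{Z^2}{8f^2}.
\]
Given $S$, the variable $Z$ is at most twice the number of points of $\sigma(U)\setminus S$ in $(S+\Delta)\cup(S-\Delta)$. This number is hypergeometric with mean $O(\nu)$, where $\nu=f^2/D$. Hence $\E Z^2\lesssim\nu+\nu^2$. Pairwise independence gives $\E A=-Vf/(D-1)$. Therefore
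\[
\Gamma_\Delta\ge-O(1/D+f^2/D^2)\ge-O(\delta f/D).
\]
So $\Var_{\sigma^-,\pi}(\theta)\ge V/K-O(\delta f/D)$. Together with \eqref{gap}, this proves the last claim of Theorem~\ref{lower}. \qed

\section{Appendix: Proofs for the Explicit Permutations}\label{appC}

\subsection{Proof of Theorem~\ref{mobius}}\label{appC1}

We use the notation of Appendix~\ref{appA}. The outer affine map in \eqref{mob} makes $\sigma$ pairwise independent, so \eqref{split} applies. It suffices to prove
\begin{equation}\label{goal}
\E\frac{AY}{2f-X}\le\frac78\cdot\frac{Vf}{D-1},
\end{equation}
since this gives $\Gamma\le-V/(8B_D)$.

Put $d=\Delta/\alpha$. The pair $(\gamma,d)$ is uniform over $D^2-1$ values, and $\sigma(y)-\sigma(x)=\Delta$ exactly when $\iota_\gamma(y)-\iota_\gamma(x)=d$. For $x\ne y$, define
\[
I_{xy}=\one\{\gamma\notin\{x,y\},\ \iota_\gamma(y)-\iota_\gamma(x)=d\},\qquad\text{so that}\qquad\E I_{xy}=\frac1{D+1}.
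\]

{\bf Step One: an exact second moment.} Let $\chi$ be the quadratic character of $\F_D$, with $\chi(0)=0$. We claim that for $x\ne y$ and $x'\ne y'$,
\begin{equation}\label{count}
\begin{aligned}
(D^2-1)\E[I_{xy}I_{x'y'}]={}&1+\chi\big((x-y)(x'-y')(x-x')(y-y')\big)+D\,\one\{x=x',y=y'\}\\
&-\one\{x=x'\}-\one\{y=y'\}-\one\{x=y'\}-\one\{y=x'\}.
\end{aligned}
\end{equation}
If $x=x'$ and $y=y'$, both sides equal $D-1$. If exactly one of these equalities holds, both sides are $0$. Otherwise the left side counts the projective roots $\gamma\notin\{x,y,x',y'\}$ of
\[
(x-y)(\gamma-x')(\gamma-y')-(x'-y')(\gamma-x)(\gamma-y),
\]
where $\infty$ is a root when the leading coefficient vanishes. The discriminant is $4(x-y)(x'-y')(x-x')(y-y')\ne0$, so the total number of roots is given by the first two terms on the right of \eqref{count}. The roots that lie in $\{x,y,x',y'\}$ are $x$ when $x=y'$, and $y$ when $y=x'$. This proves the claim.

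Let $C$ be the matrix $(\chi(x-y))_{x,y}$. The classical identity $CC^\top=D\,\mathrm{Id}-\one\one^\top$ gives $\|C\|_{\mathrm{op}}^2\le D$. For a real symmetric matrix $M$ with zero diagonal, put $\Phi_M=\sum_{x\ne y}M_{xy}I_{xy}$. Write $\circ$ for the entrywise product and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. By \eqref{count},
\begin{equation}\label{cov}
\begin{aligned}
(D^2-1)\Cov(\Phi_M,\Phi_{M'})={}&D\langle M,M'\rangle+\langle C\circ M,\ C(C\circ M')C^\top\rangle\\
&-4\langle M\one,M'\one\rangle+\frac2{D+1}(\one^\top M\one)(\one^\top M'\one).
\end{aligned}
\end{equation}
When $M=M'$, the second line is nonpositive by Cauchy--Schwarz. Therefore
\begin{equation}\label{varM}
\Var(\Phi_M)\le\frac{2\|M\|_F^2}{D-1}.
\end{equation}

{\bf Step Two: the cross term.} Now let $M$ and $M'$ have off-diagonal entries $g(x)g(y)$ and $\one_U(x)\one_U(y)$. Put $A_0=\Phi_M-\E\Phi_M$ and $Y_0=\Phi_{M'}-\E\Phi_{M'}$. By \eqref{gsum},
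\[
\|M\|_F\le fV,\quad\|M'\|_F\le f,\quad\langle M,M'\rangle=-fV,\quad M\one=-g^2,\quad M'\one=(f-1)\one_U.
\]
Let $P=C\circ M'$, which is the restriction of $C$ to $U\times U$. Since $P^\top=\pm P$ and $M$ is supported on $U\times U$, the second term of \eqref{cov} equals
\[
\langle C\circ M,PP^\top P\rangle=\frac D2\langle M,M'\rangle+\Big\langle C\circ M,\Big(PP^\top-\frac D2\,\mathrm{Id}\Big)P\Big\rangle\le\frac D2f^2V.
\]
The inequality holds because the eigenvalues of $PP^\top$ lie in $[0,D]$. The first and fourth terms of \eqref{cov} are nonpositive, and the third is at most $4f^2V$. Hence
\[
\E[A_0Y_0]\le\Big(\frac12+\frac4D\Big)\frac{Vf^2}{D-1},\qquad\E(A_0+VY_0)^2\le\frac{4V^2f^2}{D-1},
\]
where the second bound is \eqref{varM} applied to $M+VM'$.

We have $|A_0Y_0|\le(A_0+VY_0)^2/(2V)-A_0Y_0$. With \eqref{pointwise}, this gives
\begin{equation}\label{core}
\E\frac{A_0Y_0}{2f-X}\le\frac1f\,\E\left[\frac{A_0Y_0}2+\frac{(A_0+VY_0)^2}{8V}\right]\le\Big(\frac34+\frac2D\Big)\frac{Vf}{D-1}.
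\end{equation}

{\bf Step Three: the pole.} The difference $A-\Phi_M$ is zero for $\gamma=\infty$. For finite $\gamma$ it equals
\[
g(\gamma)\big(g(\gamma+1/d)+g(\gamma-1/d)\big).
\]
Its $L^2$ norm is therefore at most $2fV/(D-1)$. In the same way $\|X-\Phi_{M'}\|_2\le2f/(D-1)$. Centering does not increase these norms, and $|\E A|=fV/(D-1)$. So
\[
\|A-A_0\|_2\le\frac{3fV}{D-1},\qquad\|Y-Y_0\|_2\le\frac{2f}{D-1}.
\]
By \eqref{varM} and Cauchy--Schwarz,
\[
\E\frac{|AY-A_0Y_0|}{2f-X}\le\left(\frac{5\sqrt2}{\sqrt{D-1}}+\frac6{D-1}\right)\frac{Vf}{D-1}.
\]
Add this to \eqref{core}. For $D-1\ge4096$, the total coefficient is at most
\[
\frac34+\frac{5\sqrt2}{64}+\frac8{4096}<\frac78 .
\]
This proves \eqref{goal}. \qed

\subsection{Proof of Corollary~\ref{seed}}\label{appC2}

We use three published results.
\begin{itemize}
\item For $D$ a power of two, Kaplan, Naor and Reingold \cite{knr} construct a random permutation from $O(k\log D+\log(1/\epsilon))$ bits. Its restriction to any $k$ points is within total variation distance $\epsilon$ of the restriction of $\sigma_0$.
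\item Alon and Lovett \cite{al} show that any such permutation is within total variation distance $\epsilon D^{O(k)}$ of a $k$-wise independent one.
\item Gopalan and Yehudayoff \cite[Theorem 7]{gy} give an explicit random function $h:\Z_D\to\{1,\dots,M\}$ with seed length $O((\log\log D+\log(M/\epsilon))\log\log(M/\epsilon))$. Every \emph{rectangle} $\{h(i)\in E_i\text{ for all }i\}$ has probability within $\epsilon$ of its probability under a uniform function.
\end{itemize}
The reduction from minwise hashing to rectangles is due to \cite{sszz}.

The first two results give a $\sigma$ that uses $O(\log D)$ bits and is within distance $D^{-6}$ of an $8$-wise independent $\sigma'$. Independently, take $h$ with $M=D^8$ and $\epsilon=D^{-24}$. Let $\pi$ rank the positions $i$ by the lexicographic order of $(h(i),i)$. A sketch can store this pair in place of its rank, with the same collisions.

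Fix $\sigma$ and two shifts $s,t$. Specify $\xi_s$, $\xi_t$, and the values of $h$ at the two minimizing positions. The resulting event constrains each coordinate of $h$ separately, so it is a rectangle. Thus $\E g(\xi_t)$ and $\E[g(\xi_s)g(\xi_t)]$ are combinations of at most $D^2M^2=D^{18}$ rectangle probabilities, with coefficients in $[-1,1]$. Replacing $h$ by a uniform function changes the mean and the MSE of $\theta$ by at most $D^{-6}$.

A uniform $h$ has a tie with probability at most $D^{-6}$. Conditioned on having no tie, it gives a uniform $\pi$. Replacing $\sigma$ by $\sigma'$ costs at most another $D^{-6}$. In total, the bias is at most $3D^{-6}\le D^{-5}$, and the MSE is within $D^{-5}$ of the variance for $\sigma'$ and a uniform $\pi$.

Finally, $V=a(f-a)/f^2\ge1/(2D)$, so $D^{-5}$ is absorbed by the error term of \eqref{new}. For $K\ge2$, Theorem~\ref{main}(b) places the variance for $\sigma'$ below $V/K$ by at least $V/(4B_D)\ge1/(16D^2)>D^{-5}$. \qed

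\end{document}
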